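# Minimax tracking of smooth pole and zero curves of time-varying ARMA processes

Claude

*Autonomous unpublished manuscript*

We study estimation of the poles and zeros of a time-varying ARMA$(p,q)$ process whose roots move along curves of Hölder smoothness $m\ge1$ in a compact subset of the unit disc. The curves may cross, merge or cancel, and errors are measured by optimal matching modulo cancellation. We define an explicit resolution function and show that one estimator, which uses the smoothness class but not the geometry of the curves, attains it at every configuration. For Gaussian innovations this function gives the exact order of the local minimax $L_s$ risk, $s<\infty$. The worst-case rate is $T^{-m/(2(p+q)m+1)}$. At a transversal crossing of two roots the rate is $T^{-m/(2m+3)}$, which for $m>3/2$ is faster than the parametric rate for a stationary double root. A second estimator adapts to unknown smoothness at a logarithmic cost. It attains the local rates for autoregressions, and the worst-case rates over Hölder and Besov classes in general.

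*Keywords:* formant tracking; local minimax rates; locally stationary processes; multiple roots; root cancellation; time-varying autoregression

## 1. Introduction

Autoregressive and ARMA models are usually interpreted through their characteristic roots. The angle and modulus of a pole give the frequency and damping of an oscillation, and the zeros produce the troughs of the spectrum. When the coefficients change with time the roots move, and their paths are often the reason for fitting the model. Examples are the formants and antiformants of speech (Mehta *et al.* 2012) and the latent rhythms of an electroencephalogram (West *et al.* 1999).

In the rescaled time of Dahlhaus (1997), suppose that we observe
$$X_t+\sum_{i=1}^p a_i(t/T)X_{t-i}=e_t+\sum_{j=1}^q b_j(t/T)e_{t-j},\qquad e_t=\sigma(t/T)\varepsilon_t,\qquad t=1,\dots,T, \tag{1.1}$$
where $p\ge1$, $q\ge0$ and $X_t=e_t=0$ for $t\le0$. With $n=p+q$, the poles $y_1,\dots,y_p$ and zeros $y_{p+1},\dots,y_n$ are defined by
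$$P_u(z)=z^p+\sum_i a_i(u)z^{p-i}=\prod_{j\le p}(z-y_j(u)),\qquad Q_u(z)=z^q+\sum_j b_j(u)z^{q-j}=\prod_{j>p}(z-y_j(u)).$$

The nonparametric theory of these models has concentrated on coefficients, spectra and forecasts. For $q=0$, Dahlhaus, Neumann and von Sachs (1999) showed that wavelet thresholding estimates coefficients of Besov smoothness $m$ at the rate $T^{-m/(2m+1)}$, up to a logarithm. Lower bounds, likelihood methods and adaptive forecasts were later given by Moulines *et al.* (2005), Dahlhaus and Polonik (2006) and Giraud *et al.* (2015).

Such rates carry over to roots that stay far apart. Moving roots meet, however, and they do so already in Example 2 of Dahlhaus *et al.* (1999). At a $k$-fold root a coefficient error $\epsilon$ can cause a root error $\epsilon^{1/k}$. Factorizing an estimated polynomial therefore comes only with the guarantee $T^{-m/(k(2m+1))}$. When a pole meets a zero, the coefficients of the frozen model are not even identified, and this case is commonly excluded by assumption; see Fagerberg *et al.* (2026) for a recent instance.

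We determine how accurately roots of smoothness $m\ge1$ can be tracked, with no condition on how they meet. Let $h=h_T(u)$ solve
$$Th\,\min_i\prod_{j=1}^n\Big(h^m+\sup_{|v-u|\le h}|y_i(v)-y_j(v)|\Big)^2=1, \tag{1.2}$$
and put $\Delta_T(u)=h_T(u)^m$. One estimator for the whole smoothness class has matching error of order $\Delta_T(u)$ at each time $u$. For Gaussian innovations, no estimator has integrated error of smaller order over shrinking neighbourhoods of any given configuration.

The distances in (1.2) are taken over a whole window. Two roots that coincide at time $u$ thus count as separated if they differ nearby, so motion improves resolution. As $m$ grows, the rate at a transversal crossing of $k$ roots approaches $T^{-1/2}$. Near a $k$-fold root of a stationary model it is only $T^{-1/(2k)}$.

For a fixed polynomial, the role of the products of root distances is classical (Wilkinson 1963). Related products govern the rates for finite mixtures (Heinrich and Kahn 2018; Wu and Yang 2020) and for super-resolution (Batenkov *et al.* 2021), and Alberti *et al.* (2019) treat sources in linear motion. Those problems are finite-dimensional. Here the error of a local polynomial approximation to the root curves can be far larger, in the coefficients, than the signal that separates the roots. Our main tool is a nonlinear interpolation inequality which shows that this approximation error is not amplified. Nonparametric rates that depend on a local degeneracy also occur in Gaïffas (2005) and Ray and Schmidt-Hieber (2016), for a single unknown function. We know of no earlier minimax result for colliding root curves.

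Our estimators fit partial sums of residuals, an idea taken from Nemirovski (1985) and Davies and Kovac (2001). The local choice of a window is related to Lepski *et al.* (1997).

Section 2 states the results, and Section 3 the three propositions on which they rest. Section 4 evaluates (1.2) in examples. The theorems are proved in Section 5, the inequality for roots in Section 6 and the propositions in Section 7. Elementary lemmas are collected in the Appendix.

## 2. Assumptions and the main results

A *configuration* is a tuple $Y=(y_1,\dots,y_n)$ of measurable complex functions on $[0,1]$ for which $P_u$ and $Q_u$ have real coefficients. The unknown parameter is $\theta=(Y,\sigma)$. We fix $\gamma\in(0,1]$, $\varrho\in(0,1)$ and $V\geq1$.

**Assumption 1.** The $\varepsilon_t$ are independent and identically distributed with mean zero, variance one and $\mathrm E\exp(|\varepsilon_t/V|^\gamma)\le2$.

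**Assumption 2.** We have $|y_j|\le\varrho$ and $V^{-1}\le\sigma\le V$. The total variation of $(a_1,\dots,a_p,b_1,\dots,b_q,\sigma)$ is at most $V$.

Assumption 1 is in force throughout, and $\Theta$ denotes the set of parameters satisfying Assumption 2.

For $m,L\ge1$ and $k=\lceil m\rceil-1$, let $\mathcal H(m,L)$ consist of the functions whose derivatives up to order $k$ are bounded by $L$ and satisfy $|f^{(k)}(u)-f^{(k)}(v)|\le L|u-v|^{m-k}$. Let $\Theta(m,L)$ be the part of $\Theta$ where every $y_j$ belongs to $\mathcal H(m,L)$.

We fix an integer $r\ge m$. Positive constants $c,C$ may change from line to line. They depend only on $p,q,r,\gamma,\varrho,V$ and, where these occur, on $m,L$ and the loss exponent $s$. All statements are for $T$ beyond a bound that depends on the same quantities.

**The loss.** Write $\|f\|_I=\sup_I|f|$. For configurations $Y,Y'$ put
$$\alpha=(y_1,\dots,y_p,y'_{p+1},\dots,y'_n),\qquad \beta=(y'_1,\dots,y'_p,y_{p+1},\dots,y_n). \tag{2.1}$$
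These are the roots of $PQ'$ and of $P'Q$. Define
$$D_I(Y,Y')=\min_\pi\sum_{j=1}^n\|\alpha_j-\beta_{\pi(j)}\|_I,$$
where $\pi$ runs over the permutations, and write $D_u$ when $I=\{u\}$.

For $q=0$ this is the usual matching distance. In general $D_u=0$ exactly when the two transfer functions agree at $u$, so no charge is made for the position of a cancelled pair. By Kantorovich duality, $D_u$ is the supremum of $\int f\,\mathrm d(\mu-\mu')$ over 1-Lipschitz functions $f$, where $\mu$ has mass $1$ at each pole and $-1$ at each zero. Hence $D_u$ satisfies the triangle inequality. We write $\|D(Y,Y')\|_s$ for the $L_s[0,1]$ norm of $u\mapsto D_u(Y,Y')$.

**The resolution function.** Put
$$S_I(Y,\delta)=\min_i\prod_{j=1}^n\big(\delta+\|y_i-y_j\|_I\big).$$
This quantity increases with $I$. Since the factor $j=i$ equals $\delta$,
$$S_I(Y,\delta)\ge\delta^n,\qquad S_I(Y,\lambda\delta)\ge\lambda S_I(Y,\delta)\quad(\lambda\ge1). \tag{2.2}$$
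Let $I(u,h)=[u-h,u+h]\cap[0,1]$ and $G_Y(u,h)=\sqrt{Th}\,S_{I(u,h)}(Y,h^m)$. Then
$$G_Y(u,\lambda h)\ge\lambda^{m+1/2}G_Y(u,h)\quad(\lambda\ge1). \tag{2.3}$$
For continuous $Y$, the equation $G_Y(u,h)=1$, which is (1.2), has a unique solution $h_T(u)=h_T(u;Y)$. It satisfies
$$cT^{-1/(2m+1)}\le h_T(u)\le T^{-1/(2nm+1)}. \tag{2.4}$$
We set $\Delta_T(u)=\Delta_T(u;Y)=h_T(u;Y)^m$.

**The estimator.** Let $c_\theta(u)$ be the vector of autocovariances at lags $0,\dots,n$ of the stationary process with parameters frozen at $u$. Its empirical counterpart is $\hat c(t/T)=(X_t^2,X_tX_{t-1},\dots,X_tX_{t-n})$. With $J$ running over intervals and $|\cdot|$ the maximum norm, define
$$[g]_I=\max_{J\subset I}\Big|\sum_{t/T\in J}g(t/T)\Big|,\qquad R_I(\theta)=[\hat c-c_\theta]_I .$$

Fix $u$. Call a pair $(\theta',h')$ *admissible* if $\theta'\in\Theta(m,L)$, $h'\in\{1,\frac12,\frac14,\dots\}$ and $h'>h_T(u;Y')$. For such a pair let
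$$\Lambda(\theta',h')=h'^{\,m/2}\max_{H\in\{h',2h',4h',\dots,1\}}\Big(\frac{h'}H\Big)^{1/4}\Big(1+\frac{R_{I(u,H)}(\theta')}{\sqrt{TH}}\Big). \tag{2.5}$$
The criterion favours parameters that fit the data and whose roots would be easy to resolve at $u$. Choose an admissible pair whose criterion is at most twice the infimum. Let $\hat Y^u$ be its configuration, and put $\hat Y(u)=\hat Y^u(u)$. The search may be restricted to a countable dense family, which makes the choice measurable.

**Theorem 2.1.** *Let $m\ge1$ and $1\le s<\infty$. For all $\theta\in\Theta(m,L)$ and $u\in[0,1]$,*
$$\mathrm E\,D_{I(u,h_T(u))}(Y,\hat Y^u)^s\le C\Delta_T(u)^s .$$
*In particular, $\mathrm E\|D(Y,\hat Y)\|_s\le C\|\Delta_T\|_s$.*

For the converse, let $\mathcal N_T(Y,K)$ be the set of configurations $Y'$ such that, for all $j$ and $u$,
$$y_j'-y_j\in\mathcal H(m,K),\qquad |y'_j(u)-y_j(u)|\le K\Delta_T(u;Y).$$

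**Theorem 2.2.** *Let $m\ge1$, let the innovations be Gaussian and let $\sigma\equiv1$. There are constants $K$ and $c>0$ such that, for every $(Y,1)\in\Theta(m,L)$ and $1\le s<\infty$,*
$$\inf_{\check Y}\ \sup_{Y'\in\mathcal N_T(Y,K)}\mathrm E_{Y'}\|D(Y',\check Y)\|_s\ge c\,\|\Delta_T(\cdot\,;Y)\|_s ,$$
*where the infimum is over all estimators.*

All these neighbourhoods lie in a single class $\Theta(m,L+K)$ with enlarged $\varrho$ and $V$. By Lemma A.2, $\Delta_T(\cdot\,;Y')\asymp\Delta_T(\cdot\,;Y)$ on $\mathcal N_T(Y,K)$. The estimator built for the enlarged class therefore attains the lower bound, up to a constant, at all $Y$ simultaneously.

We next allow unknown and inhomogeneous smoothness, including jumps. Let $\mathrm{osc}_I(Y)$ be the largest of the $n$ errors of best uniform approximation of the $y_j$ on $I$ by polynomials of degree below $r$. A *window* is a dyadic interval $I$ with $T|I|\ge T^{1/4}$, and its noise level is $\eta_I=(\log T/(T|I|))^{1/2}$.

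For $\delta\in\{1,\frac12,\frac14,\dots\}$, say that $Y$ is *$\delta$-resolved* on a window $I$ if $\mathrm{osc}_I(Y)\le\delta$ and
$$S_I(Y,\delta)\ge\eta_I\quad\text{when }q=0,\qquad\qquad \delta^n\ge\eta_I\quad\text{when }q>0 .$$
Let $\delta_T(u;Y)$ be the smallest $\delta$ for which this holds on some window containing $u$. The value $\delta=1$ always qualifies.

With $\kappa$ from Proposition 3.1, put
$$\mathcal C_T=\{\theta'\in\Theta:\ R_I(\theta')<\kappa T|I|\eta_I\text{ for all windows }I\}.$$
At each $u$, choose $\theta'\in\mathcal C_T$ minimizing $\delta_T(u;Y')$ and set $\tilde Y(u)=Y'(u)$. If $\mathcal C_T$ is empty, set $\tilde Y=0$. Only finitely many pairs $(I,\delta)$ occur, and the constraints are open conditions on finitely many function values. So this choice can also be made from a countable family.

**Theorem 2.3.** *(i) For every $\theta\in\Theta$, with probability at least $1-T^{-2}$,*
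$$D_u(Y,\tilde Y)\le C\delta_T(u;Y)\qquad\text{for all }u .$$
*(ii) If $q=0$ and $\theta\in\Theta(m,L)$ with $1\le m\le r$, then $\delta_T(u;Y)\le C(\log T)^{m/(2m+1)}\Delta_T(u)$.*

**Corollary 2.4.** *Put $\epsilon_T=(\log T/T)^{m/(2nm+1)}$.*

*(i) Let the innovations be Gaussian, $1\le m\le r$, and $L,V$ sufficiently large. The minimax value of $\mathrm E\|D\|_s$ over $\Theta(m,L)$ is of exact order $T^{-m/(2nm+1)}$ for $1\le s<\infty$. For $s=\infty$ it is of exact order $\epsilon_T$, and $\tilde Y$ attains this order.*

*(ii) Let $1<m<r$. Then $\mathrm E\|D(Y,\tilde Y)\|_2^2=O(\epsilon_T^2)$, uniformly over those $\theta\in\Theta$ whose root curves lie in a fixed ball of the Besov space $B^m_{1,\infty}$.*

The space in (ii) contains every Besov space of smoothness $m$ with indices in $[1,\infty]$.

*Remark 2.5.* Smoothness of the roots is a stronger requirement than smoothness of the coefficients. It excludes a splitting such as $\pm\sqrt{u-u_0}$. Theorem 2.3(i) still applies there, but we claim no optimality. Theorem 2.2 concerns integrated losses and does not rule out greater accuracy at exceptional instants.

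*Remark 2.6.* For $q>0$ we obtain the local rates only when the smoothness class is known. Both estimators are defined by global minimization, and we do not address their efficient computation.

## 3. Statistical properties of the empirical covariances

The first proposition says that the true parameter fits the data.

**Proposition 3.1.** *Let $\theta\in\Theta$. For $s<\infty$ and every interval with $T|I|\ge1$, we have $\mathrm ER_I(\theta)^s\le C(T|I|)^{s/2}$. If the constant $\kappa$ is large enough, then $P(\theta\in\mathcal C_T)\ge1-T^{-2}$.*

The second is deterministic. It converts closeness of partial sums of covariances into uniform closeness of root curves.

**Proposition 3.2.** *Let $\theta,\theta'\in\Theta$, let $I$ be an interval with $T|I|\ge T^{1/4}$, and let $\delta>0$ be at least $\mathrm{osc}_I(Y)$ and $\mathrm{osc}_I(Y')$. Then*
$$D_I(Y,Y')\le C\delta\Big(1+\frac{\eta}{S^*}\Big),\qquad \eta=\frac{[c_\theta-c_{\theta'}]_I}{T|I|}, \tag{3.1}$$
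*where $S^*=\{S_I(Y,\delta)S_I(Y',\delta)\}^{1/2}$. If $q=0$, one may take $S^*=\max\{S_I(Y,\delta),S_I(Y',\delta)\}$.*

The approximation error $\delta$ enters (3.1) with a bounded factor, however degenerate the roots are. Only the noise $\eta$ is amplified. The third proposition shows that this amplification does occur near every configuration.

**Proposition 3.3.** *Let $Y$ be a configuration with components in $\mathcal H(m,L)$, and let $I=I(u,h)$, $h\le1$ and $\delta=h^m$. For every sufficiently small $c_0>0$ there are configurations $Y^0,Y^1$ and an interval $J\subset I$ with $|J|\ge ch$ such that:*

*(i) each $y^w_j-y_j$, $w=0,1$, is supported in the interior of $I$, belongs to $\mathcal H(m,C)$ and is bounded by $C\delta$;*

*(ii) for each $v$, the polynomial $P^0_vQ^1_v-P^1_vQ^0_v$ is a constant of modulus at most $c_0S_I(Y,\delta)$;*

*(iii) $D_v(Y^0,Y^1)\ge c\,c_0\delta$ for $v\in J$.*

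*The constants $c,C$ do not depend on $c_0$, and the permitted range of $c_0$ does not depend on $Y$, $u$ or $h$.*

## 4. Some examples

**Example 1.** Suppose that one group of roots, together with its complex conjugate, behaves near $u_0$ as listed, and that all other distances are bounded below. Equation (1.2) gives the following orders.

| Behaviour near $u_0$ | $S_{I(u_0,h)}(Y,h^m)$ | $\Delta_T(u_0)$ |
|---|---|---|
| No collision | $h^m$ | $T^{-m/(2m+1)}$ |
| Two roots at distance $\asymp\lvert u-u_0\rvert^\nu$, $1\le\nu\le m$ | $h^{m+\nu}$ | $T^{-m/(2m+2\nu+1)}$ |
| $k$ roots crossing with distinct velocities | $h^{m+k-1}$ | $T^{-m/(2m+2k-1)}$ |
| $k$ roots merged on an interval | $h^{km}$ | $T^{-m/(2km+1)}$ |

In a stationary model, the polynomials $z^k$ and $z^k-T^{-1/2}$ cannot be distinguished consistently, which limits the rate near a $k$-fold root to $T^{-1/(2k)}$. The third row is faster than this as soon as $m>(2k-1)/(2k-2)$.

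**Example 2.** On $(0.25,0.75]$, the second example of Dahlhaus *et al.* (1999) has poles $0.9\exp\{\pm\mathrm i(3+\sin4\pi u)\}$. They cross transversally at $-0.9$, at times $u\approx0.511$ and $u\approx0.739$. The jumps in that example are allowed in Theorem 2.3(i). For a smooth configuration with such a crossing at $u_0$, we have near $u_0$
$$\Delta_T(u)\asymp\min\big\{T^{-m/(2m+3)},\ (T|u-u_0|^2)^{-m/(2m+1)}\big\}.$$
The optimal $L_1$ rate is therefore still $T^{-m/(2m+1)}$, whereas the optimal $L_2$ rate drops to $T^{-(2m+1)/(4m+6)}$.

**Example 3.** Let $m>1$, and let a pole cross a zero transversally at $u_0$, with no third root nearby. The frozen model at $u_0$ does not identify their position. On $I(u_0,h_T(u_0))$, however, the two curves have distance of order $h_T(u_0)\gg\Delta_T(u_0)$. With probability tending to one, the matching in Theorem 2.1 must then pair poles with estimated poles and zeros with estimated zeros. Hence all roots and all coefficients are estimated with error $O_P(T^{-m/(2m+3)})$ at the instant of cancellation itself.

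## 5. Proofs of the main theorems

*Proof of Theorem 2.1.* Let $h$ be the smallest power of two exceeding $h_T(u;Y)$, so that $(\theta,h)$ is admissible. Let $(\theta',h')$ be the selected pair, and write $\Lambda,\Lambda'$ for the two criteria. Then $\Lambda'\le2\Lambda$.

Put $H=\max(h,h')$, $I=I(u,H)$ and $\delta=LH^m$. By Taylor's formula and (2.4), Proposition 3.2 applies. From (2.3) and admissibility,
$$\sqrt{TH}\,S^*\ge(H/h)^{(2m+1)/4}(H/h')^{(2m+1)/4}.$$
From (2.5),
$$R_I(\theta)/\sqrt{TH}\le\Lambda h^{-m/2}(H/h)^{1/4}=\Lambda H^{-m/2}(H/h)^{(2m+1)/4},$$
and likewise for $(\theta',h')$. Since $|I|\ge H$ and $[c_\theta-c_{\theta'}]_I\le R_I(\theta)+R_I(\theta')$, it follows that
$$\eta/S^*\le(\Lambda+\Lambda')H^{-m/2}.$$
Moreover, (2.5) gives $H^{m/2}\le\max(\Lambda,\Lambda')$. Hence
$$D_I(Y,Y')\le C\{H^m+(\Lambda+\Lambda')H^{m/2}\}\le C\Lambda^2 .$$
By Proposition 3.1,
$$\mathrm E\Lambda^{2s}\le Ch^{ms}\sum_{j\ge0}2^{-js/2}\le C\Delta_T(u)^s.$$
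As $I\supset I(u,h_T(u))$, this proves the first assertion. The second follows by integration and Jensen's inequality. □

*Proof of Theorem 2.2.* By the Vitali covering lemma there are finitely many disjoint intervals $I_l=I(u_l,h_l)$, with $h_l=h_T(u_l)$, such that the $I(u_l,5h_l)$ cover $[0,1]$. Lemma A.2 gives
$$\|\Delta_T\|_s^s\le C^s\sum_l h_l^{1+ms}. \tag{5.1}$$
Apply Proposition 3.3 on each $I_l$. For a binary vector $w$, let $Y^w$ use alternative $w_l$ on $I_l$ and equal $Y$ elsewhere. The supports of the changes are disjoint, so $Y^w\in\mathcal N_T(Y,K)$ for a constant $K$, again by Lemma A.2. Since $m\ge1$, the coefficient functions are uniformly Lipschitz.

Let $w,w'$ differ only in coordinate $l$, and let $\Gamma_w,\Gamma_{w'}$ be the corresponding matrices of Lemma A.3. They are triangular with unit diagonal. The Kullback–Leibler divergence between the two Gaussian laws is therefore
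$$\tfrac12\|\Gamma_{w'}^{-1}\Gamma_w-\mathrm{Id}\|_{\rm HS}^2\le C\|\Gamma_w-\Gamma_{w'}\|_{\rm HS}^2 ,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

By Lemma A.3(ii), each row is within $C/T$ in $\ell_2$ of the corresponding truncated frozen impulse response. The two frozen responses agree outside $I_l$. On $I_l$, by Parseval's identity and Proposition 3.3(ii), their $\ell_2$ distance is at most $Cc_0S_{I_l}(Y,h_l^m)$. The divergence is thus at most
$$Cc_0^2\,G_Y(u_l,h_l)^2+C/T. \tag{5.2}$$
Here $G_Y(u_l,h_l)=1$, and we fix $c_0$ so that (5.2) is at most $1/2$.

Given an estimator, let $\check w_l$ indicate the alternative that is closer to it in $L_s(J_l)$, where $J_l$ is the interval from Proposition 3.3. Under the uniform prior on $w$, Pinsker's inequality gives $P(\check w_l\ne w_l)\ge1/4$. By the triangle inequality and Proposition 3.3(iii),
$$\|D(Y^w,\check Y)\|_s^s\ge c^s\sum_lh_l^{1+ms}1\{\check w_l\ne w_l\}=c^s\,\Xi\sum_lh_l^{1+ms},$$
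where $0\le\Xi\le1$ and $\mathrm E\Xi\ge1/4$. Since $\Xi^{1/s}\ge\Xi$, the assertion follows from (5.1). □

*Proof of Theorem 2.3.* (i) Work on the event $\theta\in\mathcal C_T$. Let $\delta=\delta_T(u;Y)$ be attained on a window $I$. The selected $Y'$ is $\delta'$-resolved on a window $I'\ni u$, with $\delta'\le\delta$. The two windows are nested; let $I_0$ be the smaller.

Both oscillations on $I_0$ are at most $\delta$, and one of the two configurations is $\delta$-resolved on $I_0$. Thus $S^*\ge\eta_{I_0}$ in Proposition 3.2, by its last sentence if $q=0$ and by (2.2) if $q>0$. Also $\eta\le2\kappa\eta_{I_0}$. Hence $D_{I_0}(Y,Y')\le C\delta$.

(ii) Put $h=(\log T)^{1/(2m+1)}h_T(u)$, so that $G_Y(u,h)^2\ge\log T$ by (2.3). Take a window $I\ni u$ with $h\le|I|<2h$. Then $\mathrm{osc}_I(Y)\le Ch^m$, and Lemma A.2 gives $S_I(Y,h^m)\ge c\eta_I$. By (2.2), $Y$ is $\delta$-resolved on $I$ for some $\delta\le Ch^m$. □

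*Proof of Corollary 2.4.* (i) For $s<\infty$, combine Theorem 2.1 with (2.4), and use Theorem 2.2 at $Y\equiv0$.

For $s=\infty$ put $h=\epsilon_T^{1/m}$. Every configuration of the class is $\delta$-resolved, with $\delta\le C\epsilon_T$, on all windows of length of order $h$. Theorem 2.3(i) gives the upper bound, since the loss never exceeds $2n$.

For the lower bound, repeat the construction in the proof of Theorem 2.2 at $Y\equiv0$, with $\asymp1/h$ disjoint intervals of radius $h$. Use $w=0$ and the unit vectors as hypotheses. Their mutual distances are at least $c\,c_0\epsilon_T$. By (5.2), their divergences from $w=0$ are at most $Cc_0^2\log T+C/T$. For small $c_0$, Fano's inequality applies (Tsybakov 2009, Chapter 2).

(ii) We first show that $\sum_I\mathrm{osc}_I(Y)\le Ch^{m-1}$, where the sum is over the dyadic intervals of length $h$. Expand a root curve in compactly supported $C^r$ wavelets on the interval. The coefficients at level $l$ have $\ell_1$ norm $O(2^{-l(m-1/2)})$. If $2^{-l}\le h$, this level contributes $O(2^{-l(m-1)})$ to the sum. If $2^{-l}>h$, it contributes $O(h^{r-1}2^{l(r-m)})$, by Taylor's formula. Summation over $l$ proves the claim.

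For dyadic $\delta\in[\epsilon_T,1]$, let $h$ be the smallest dyadic length that is at least $\max\{\delta^{-2n}\log T/T,\ T^{-3/4}\}$. Every window of this length with $\mathrm{osc}_I(Y)\le\delta$ is $\delta$-resolved. The set $\{u:\delta_T(u;Y)>\delta\}$ therefore has measure at most $Ch^m/\delta$. Consequently
$$\int_0^1\delta_T(u;Y)^2\,\mathrm du\le C\epsilon_T^2+C\sum_\delta\delta\big(\epsilon_T^{2nm+1}\delta^{-2nm}+T^{-3m/4}\big)\le C\epsilon_T^2 .$$
Theorem 2.3(i) completes the proof. □

## 6. Roots of polynomials that are close on average

In this section $\|\cdot\|=\|\cdot\|_I$, and $\mathcal P$ is the space of complex polynomials in the time variable of degree below $r$. Constants depend only on $n$ and $r$. For functions $\alpha_j,\beta_j$ on $I$ and $\delta>0$, put
$$A_u(z)=\prod_{j=1}^n(z-\alpha_j(u)),\qquad U_\alpha(\zeta)=\prod_{j=1}^n(\delta+\|\zeta-\alpha_j\|)\quad(\zeta\in\mathcal P).$$
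Define $B_u$ and $U_\beta$ in the same way from the $\beta_j$. We apply $[\cdot]_I$ to the vector of coefficients of a polynomial in $z$.

**Lemma 6.1.** *There are constants $C_1,C_2,N_1$ with the following property. Let $T|I|\ge N_1$ and $0<\delta\le1$. Let the $\alpha_j$ and $\beta_j$ be bounded by one and lie within distance $\delta$ of $\mathcal P$. Suppose that*
$$[A-B]_I\le\eta T|I|,\qquad U_\alpha(\zeta)+U_\beta(\zeta)\ge C_1\eta\quad\text{for all }\zeta\in\mathcal P .$$
*Then $\max_j\|\alpha_j-\beta_{\pi(j)}\|\le C_2\delta$ for some permutation $\pi$.*

*Proof.* Let $\alpha_j^*,\beta_j^*\in\mathcal P$ be the approximating polynomials. Their norms are at most $2$. Using them in place of $\alpha_j,\beta_j$ changes $U_\alpha$ and $U_\beta$ by factors of at most $2^n$.

*Step 1: evaluation along a moving point.* We show that
$$U_\beta(\zeta)\le C\{U_\alpha(\zeta)+\eta\}\qquad\text{for }\zeta\in\mathcal P,\ \|\zeta\|\le7. \tag{6.1}$$
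Let $M$ be a large constant, and consider the $n+1$ polynomials $\zeta+3kM\delta$, $0\le k\le n$. Each $\beta_j^*$ is within $M\delta$ of at most one of them. So one of them, say $\zeta_1$, satisfies $\|\zeta_1-\beta_j^*\|\ge M\delta$ for all $j$. Replacing $\zeta$ by $\zeta_1$ changes $U_\alpha$ and $U_\beta$ by factors bounded in terms of $M$.

Put $f=\prod_j(\zeta_1-\beta_j^*)$. By Lemma A.1(ii), $\|f\|\ge c\prod_j\|\zeta_1-\beta_j^*\|$. Hence $\|f\|\ge cU_\beta(\zeta_1)$ and
$$\sup_{u\in I}|B_u(\zeta_1(u))-f(u)|\le\{(1+M^{-1})^n-1\}\prod_j\|\zeta_1-\beta_j^*\|\le CM^{-1}\|f\|.$$
Let $\phi=\bar f/\|f\|$, and let $\mathrm{av}$ denote the average over the points $u=t/T$ in $I$. Lemma A.1(iii) gives $\mathrm{av}(\phi f)\ge c\|f\|$. We can therefore fix $M$ so that
$$|\mathrm{av}\{\phi(u)B_u(\zeta_1(u))\}|\ge cU_\beta(\zeta_1).$$

On the other hand, $|\mathrm{av}\{\phi(u)A_u(\zeta_1(u))\}|\le U_\alpha(\zeta_1)$. The functions $\phi\zeta_1^k$, $k<n$, are bounded polynomials of bounded degree on $I$, so their total variations are bounded. Summation by parts then gives
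$$|\mathrm{av}\{\phi(u)(A_u-B_u)(\zeta_1(u))\}|\le C\eta .$$
This proves (6.1). Take $C_1$ to be twice the constant in (6.1). The hypothesis now yields
$$U_\beta(\zeta)\le CU_\alpha(\zeta)\qquad\text{for }\|\zeta\|\le7. \tag{6.2}$$

*Step 2: reduction to one instant.* By Lemma A.1(ii) there is $u_0\in I$ such that
$$\|g-g'\|\le C|g(u_0)-g'(u_0)| \tag{6.3}$$
for all pairs $g,g'$ among the $2n$ polynomials $\alpha_j^*,\beta_j^*$. Write $x_j=\alpha_j^*(u_0)$ and $x_j'=\beta_j^*(u_0)$.

Given $z\in\mathbb C$ with $|z|\le3$, let $g$ be the one among these polynomials whose value at $u_0$ is closest to $z$. Put $\zeta=g+z-g(u_0)$, so that $\|\zeta\|\le7$. For each $g'$ among the $2n$ polynomials, (6.3) gives
$$|z-g'(u_0)|\le\|\zeta-g'\|\le C|z-g'(u_0)|.$$
Thus (6.2) implies
$$\prod_j|z-x'_j|\le C\prod_j(\delta+|z-x_j|). \tag{6.4}$$
For $|z|>3$ this holds trivially.

*Step 3: counting roots.* Let $A^*(z)=\prod_j(z-x_j)$, $B^*(z)=\prod_j(z-x_j')$ and $F=B^*/A^*-1$. Let $\Omega$ be the union of the open discs of radius $\delta$ about the $x_j$. The rational function $F$ has its poles in $\Omega$ and vanishes at infinity. By (6.4), it is bounded by a constant outside $\Omega$.

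The boundary of $\Omega$ has length at most $2\pi n\delta$, so Cauchy's formula gives
$$|F(z)|\le C\delta/\mathrm{dist}(z,\Omega).$$
Hence $|F|<1$ outside the union $\Omega'$ of discs of some radius $C\delta$ about the $x_j$. For $0\le\lambda\le1$, the monic polynomial $A^*+\lambda(B^*-A^*)$ therefore has all its roots in $\Omega'$.

By continuity of roots, each component of $\Omega'$ contains as many of the $x_j'$ as of the $x_j$. Its diameter is at most $2nC\delta$. Match the points within components, and apply (6.3) to the matched pairs. □

## 7. Proofs of Propositions 3.1, 3.2 and 3.3

*Proof of Proposition 3.1.* In the notation of Lemma A.3,
$$\mathrm EX_tX_{t-k}=\sum_l\Gamma_{tl}\Gamma_{t-k,l}\,\sigma(l/T)^2.$$
That lemma gives
$$|\mathrm E\hat c(t/T)-c_\theta(t/T)|\le C\lambda^t+C\sum_{l\le t}\lambda^{t-l}v(l,t).$$
Since $\sum_tv(t-k,t)\le kV$, these errors have a bounded sum over $t$.

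A sum of $X_tX_{t-k}$ over $N$ consecutive times is a quadratic form $\varepsilon^\top W\varepsilon$ with $W$ symmetric. Because $\Gamma$ has bounded operator norm, $\|W\|_{\rm op}\le C$ and $\|W\|_{\rm HS}\le C\sqrt N$. Under Assumption 1, the Hanson–Wright inequality of Götze *et al.* (2021, Proposition 1.1) states that
$$P(|\varepsilon^\top W\varepsilon-\operatorname{tr}W|>x)\le2\exp\Big[-c\min\Big\{\frac{x^2}{\|W\|_{\rm HS}^2},\Big(\frac{x}{\|W\|_{\rm op}}\Big)^{\gamma/2}\Big\}\Big].$$
A union bound over the $O(T^3)$ combinations of window, subinterval and lag proves the second assertion.

The same inequality bounds the $L_s$ norm of each centred sum by $C\sqrt N$. Now bisect the time points of $I$ repeatedly. Every subinterval is a disjoint union of at most two blocks from each level. For $s>2$ we obtain
$$(\mathrm ER_I(\theta)^s)^{1/s}\le C+C\sum_j2^{j/s}(2^{-j}T|I|)^{1/2}\le C(T|I|)^{1/2}.$$
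Smaller values of $s$ follow from Jensen's inequality. □

*Proof of Proposition 3.2.* Put $A=PQ'$ and $B=P'Q$, whose roots are given in (2.1). We first show that
$$[A-B]_I\le C[c_\theta-c_{\theta'}]_I. \tag{7.1}$$

Fix a time. On the unit circle $z=\mathrm e^{\mathrm i\omega}$, the functions $g=\sigma^2|B|^2$ and $g'=\sigma'^2|A|^2$ are cosine polynomials of degree at most $n$, bounded above and away from zero. The covariances satisfy
$$(c_\theta-c_{\theta'})_k=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(k\omega)\,\frac{g-g'}{|PP'|^2}\,\mathrm d\omega,\qquad0\le k\le n.$$
In terms of coefficient vectors this reads $c_\theta-c_{\theta'}=\mathcal G(g-g')$. Here $\mathcal G$ is the Gram matrix of the $\cos k\omega$ for the weight $(2\pi)^{-1}|PP'|^{-2}$. It is uniformly positive definite, whether or not roots cancel.

Let $\ell_k$ be the Fourier coefficients of $\log g$. Since the roots of $B$ lie in the unit disc,
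$$z^nB(1/z)=\exp\Big(\sum_{k\ge1}\ell_kz^k\Big).$$
The coefficients of $B$ are thus fixed polynomials in $\ell_1,\dots,\ell_n$. This defines a smooth map $\Phi$ on the convex set of positive cosine polynomials, with $B=\Phi(g)$ and $A=\Phi(g')$. Therefore
$$B-A=\mathcal M\,(c_\theta-c_{\theta'}),\qquad \mathcal M=\int_0^1\mathrm D\Phi(g'+x(g-g'))\,\mathrm dx\ \mathcal G^{-1}.$$
The matrix $\mathcal M$ is a bounded Lipschitz function of $(a,b,\sigma,a',b',\sigma')$ on the compact set allowed by Assumption 2. As a function of time it therefore has bounded variation, and summation by parts gives (7.1).

Now put $\lambda=1+C_3\eta/S^*$ and $\delta_1=\lambda\delta$, with $C_3$ a large constant. If $\delta_1>1$, then (3.1) is trivial. Otherwise let $\zeta\in\mathcal P$, and let $y_i$ be the component of $Y$ closest to $\zeta$ on $I$. Then $\|y_i-y_j\|_I\le2\|\zeta-y_j\|_I$ for all $j$. By (2.2),
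$$\prod_j(\delta_1+\|\zeta-y_j\|_I)\ge2^{-n}\lambda S_I(Y,\delta), \tag{7.2}$$
and the same holds for $Y'$.

Form $U_\alpha,U_\beta$ with $\delta_1$. Taken together, $\alpha$ and $\beta$ list the components of $Y$ and $Y'$. Hence $U_\alpha(\zeta)U_\beta(\zeta)$ is the product of the left-hand sides of (7.2) for $Y$ and for $Y'$. When $q=0$, the two factors equal these left-hand sides separately. In both cases
$$U_\alpha(\zeta)+U_\beta(\zeta)\ge2^{-n}\lambda S^*\ge2^{-n}C_3\eta .$$
For large $C_3$, this and (7.1) allow us to apply Lemma 6.1, which gives $D_I(Y,Y')\le C\delta_1$. □

*Proof of Proposition 3.3.* *Step 1: clusters.* Let $y_j^*$ be the Taylor polynomial of $y_j$ at $u$, of degree $\lceil m\rceil-1$. Then $\|y_j-y_j^*\|_I\le L\delta$. Put $d_{ij}=\|y_i^*-y_j^*\|_I$. Lemma A.1 provides a complex disc $\mathcal D$, with real centre $u_0$, radius $c_1h$ and $\mathcal D\cap\mathbb R\subset I$, on which $|y_i^*-y_j^*|\asymp d_{ij}$ for all $i,j$.

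Let $M\ge2$ be a large constant. One of the intervals $(M^k\delta,M^{k+1}\delta]$, $0\le k\le n^2$, contains no $d_{ij}$. Call its left endpoint $\delta_*$. The relation $d_{ij}\le\delta_*$ is then an equivalence, and we call its classes clusters.

At real times in $\mathcal D$, roots in the same cluster are at most $3L\delta_*$ apart. Roots in different clusters are at least $(cM-2L)\delta_*$ apart. For large $M$, complex conjugation therefore maps each cluster onto a cluster with the same numbers of poles and of zeros. By continuity, this pairing does not depend on the time.

For each cluster let $x$ be the Taylor polynomial at $u_0$ of the mean of its curves. Conjugate clusters have conjugate polynomials. For each member $j$ we have $|x-y_j^*|\le5L\delta_*$ on $\mathcal D\cap\mathbb R$. By Lemma A.1(i), $|x-y_j^*|\le C\delta_*$ on $\mathcal D$, with $C$ independent of $M$.

Assign the centre $x$ to the poles of the cluster and the centre $x+\delta$ to its zeros. List the centres that are used as $x_\nu$, with multiplicities $k_\nu$. We can now fix $M$ so that, whenever $i$ and $j$ have different centres $x_\nu$ and $x_{\nu'}$,
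$$|x_\nu-x_{\nu'}|\ge\delta,\qquad |x_\nu-x_{\nu'}|\asymp\delta+\|y_i-y_j\|_I\qquad\text{on }\mathcal D. \tag{7.3}$$
If they have the same centre, then $\delta+\|y_i-y_j\|_I\asymp\delta$.

*Step 2: collapsing the clusters.* Let $\chi$ be a rescaled smooth cut-off function that equals one for $|v-u_0|\le c_1h/2$ and zero for $|v-u_0|\ge3c_1h/4$. Replace each $y_j$ by $y_j+\chi(x_\nu-y_j)$, where $x_\nu$ is its centre. This preserves the conjugation symmetry of the poles and of the zeros.

On the support of $\chi$, the function $x_\nu-y_j$ is a polynomial of size $O(\delta)$ plus a Taylor remainder. Its derivatives of order $k<m$ are $O(h^{m-k})$, and the highest one has bounded Hölder seminorm. By Leibniz' rule, the change has the properties required in (i).

*Step 3: the two alternatives.* Where $\chi=1$, the product of the two characteristic polynomials is now
$$E_v(z)=\prod_\nu(z-x_\nu(v))^{k_\nu}.$$
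Let $0\le\phi\le1$ be a rescaled smooth bump supported in $|v-u_0|\le c_1h/2$ and equal to one on $J=\{v:|v-u_0|\le c_1h/4\}$. Put
$$F_v(z)=E_v(z)-\tau\phi(v)^{n!},\qquad\tau=c_0S_I(Y,\delta).$$
We show that $F_v$ has smooth roots. Write
$$E_v(x_\nu(v)+\delta z)=z^{k_\nu}H_\nu(v,z).$$
By (7.3), $H_\nu$ is holomorphic and free of zeros on $\mathcal D\times\{|z|\le1/2\}$. On that set,
$$|H_\nu|\asymp S_\nu:=\prod_j(\delta+\|y_i-y_j\|_I),$$
where $i$ is any fixed index with centre $x_\nu$. In particular, $\min_\nu S_\nu\asymp S_I(Y,\delta)$.

Choose a holomorphic $g_\nu$ with $g_\nu^{k_\nu}=H_\nu$. For $|\xi|<\frac14\inf|g_\nu|$, Rouché's theorem shows that $zg_\nu(v,z)=\xi$ has exactly one solution $z=Z_\nu(v,\xi)$ in $|z|<1/4$. This solution is holomorphic in $(v,\xi)$ and satisfies $|Z_\nu|\asymp|\xi|S_\nu^{-1/k_\nu}$.

For small $c_0$ we have $\tau^{1/k_\nu}\le\frac18\inf|g_\nu|$ for all $\nu$. The roots of $F_v$ are then
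$$x_\nu(v)+\delta Z_\nu\big(v,\ \omega\tau^{1/k_\nu}\phi(v)^{n!/k_\nu}\big),\qquad\omega^{k_\nu}=1. \tag{7.4}$$
The displacement from $x_\nu$ vanishes where $\phi=0$. By Cauchy's estimates, its $k$th derivative is $O(\delta h^{-k})$ for every $k$.

Obtain $Y^1$ from the collapsed configuration by moving only the poles to the positions (7.4). Obtain $Y^0$ by moving only the zeros. Both have real coefficients, because $F_v$ is real and the discs of radius $\delta/4$ about the centres are disjoint. The derivative bounds above give (i).

On the support of $\phi$ we have $P^0Q^1=E$ and $P^1Q^0=F$, and elsewhere $Y^0=Y^1$. This gives (ii).

Finally, let $\nu$ minimize $S_\nu$ and let $v\in J$. The roots (7.4) for this $\nu$ are at distance at least $c\,c_0^{1/k_\nu}\delta\ge c\,c_0\delta$ from $x_\nu(v)$, and at least $3\delta/4$ from the other centres. Since $D_v(Y^0,Y^1)$ is the matching distance between the roots of $E_v$ and $F_v$, (iii) follows. □

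## Appendix

**Lemma A.1.** *Let $f,f_1,\dots,f_k$ be complex polynomials and let $I\subset[0,1]$ be an interval. The following hold with constants depending only on $k$ and the degrees.*

*(i) On a complex disc of radius $\lambda|I|$ centred in $I$, we have $|f|+|I||f'|\le C_\lambda\|f\|_I$.*

*(ii) We have $\|\prod_jf_j\|_I\ge c\prod_j\|f_j\|_I$. There is a disc of radius $c|I|$, with real centre and with its real points in $I$, on which $|f_j|\ge c\|f_j\|_I$ for all $j$.*

*(iii) If $T|I|$ exceeds a constant, the average of $|f(t/T)|^2$ over $t/T\in I$ is at least $c\|f\|_I^2$.*

*Proof.* Rescale $I$ to $[0,1]$. Part (i) is the equivalence of norms in finite dimension. The product inequality follows from compactness of the unit spheres, since a product of non-zero polynomials is non-zero.

Discard the $f_j$ that vanish identically, and take a point where the modulus of their product is largest on the middle third of $I$. By (i) and the product inequality, $|f_j|\ge c\|f_j\|_I$ there for all $j$. The derivative bound in (i) extends this to a disc. With $k=1$ it also gives (iii). □

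**Lemma A.2.** *Let $Y$ have components in $\mathcal H(m,L)$, and let $h\le1$. Up to constant factors, $S_I(Y,h^m)$ is the same for all intervals $I\subset I(u,6h)$ with $|I|\ge h$. Moreover, $h_T(v)\asymp h_T(u)$ when $|v-u|\le5h_T(u)$. For $Y'\in\mathcal N_T(Y,K)$ we have $h_T(u;Y')\asymp h_T(u;Y)$, with constants depending also on $K$.*

*Proof.* On $I(u,6h)$, each $y_i-y_j$ is within $Ch^m$ of a polynomial of degree below $r$. Lemma A.1(i) shows that the numbers $h^m+\|y_i-y_j\|_I$ are comparable for the intervals in question.

At $h=h_T(u)$ this gives $G_Y(v,h)\asymp1$, and (2.3) then yields $h_T(v)\asymp h$. It follows that $Y'$ and $Y$ differ by $O(h^m)$ on $I(u,h)$. Hence $G_{Y'}(u,h)\asymp1$, and (2.3) applies again. □

Write (1.1) as $X=\Gamma e$ with a lower triangular $T\times T$ matrix $\Gamma$. Let $\psi_k(u)$ be the impulse response of the filter frozen at $u$, and let $v(l,t)$ be the variation of $(a,b,\sigma)$ on $[l/T,t/T]$. Bounds of the following type are known (see Dahlhaus and Polonik 2009); we include the short argument.

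**Lemma A.3.** *Under Assumption 2 there is $\lambda<1$ such that, for $l\le t'\le t$,*

*(i) $|\Gamma_{tl}|+|(\Gamma^{-1})_{tl}|+\sup_u|\psi_{t-l}(u)|\le C\lambda^{t-l}$;*

*(ii) $|\Gamma_{t'l}-\psi_{t'-l}(t/T)|\le C\lambda^{t'-l}v(l,t)$.*

*Proof.* The companion matrices with spectral radius at most $\varrho$ form a compact set. By Cauchy's formula for matrix powers, there is $k$ such that all their $k$th powers have norm at most $1/4$. A product of $k$ consecutive companion matrices therefore has norm at most $1/2$, unless the coefficients vary by more than some $c$ over these times.

Among disjoint blocks of length $k$, at most $V/c$ are exceptional. Products of companion matrices thus decay geometrically. This bounds $\Gamma$ and $\psi$, and exchanging $P$ and $Q$ bounds $\Gamma^{-1}$.

As a function of $t'$, the difference in (ii) solves the autoregressive recursion with zero initial values and with input bounded by $C\lambda^{t'-l}v(l,t)$. It is therefore at most $C(t'-l+1)\lambda^{t'-l}v(l,t)$. Increasing $\lambda$ slightly gives (ii). □
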